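# Besicovitch sets and turnpikes in total variation for stochastic linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which noise distributions the near-optimal solutions of a discrete-time stochastic linear-quadratic problem in $\mathbb R^n$ have the turnpike property in total variation. We assume controllability, detectability, an invertible system matrix, and additive i.i.d. noise with finite second moments. Then this turnpike property, strict dissipativity in total variation, and the existence of a state density after $n$ steps under every control are equivalent. They hold if and only if the noise distribution and the range of the input matrix $B$ admit no null set of Besicovitch type. The criterion involves neither the system matrix nor the cost. If it fails, an open and dense set of controls keeps the state distribution away from the stationary one at all times $k>n$. For noise $EW$, where $W$ has a density, the criterion reads $\operatorname{range}B\subset\operatorname{range}E$. For noise uniformly distributed on the unit sphere, $n\ge2$, it reads $\operatorname{rank}B\le n-2$.

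## 1. Introduction

An optimal control problem (OCP) has the turnpike property if its near-optimal solutions are close to one distinguished solution at all but a bounded number of times, however long the horizon. For deterministic problems this is usually derived from strict dissipativity in the sense of Willems [22]; see [8] for the linear-quadratic case. In finite dimensions the norm used to measure closeness is irrelevant.

For stochastic problems the choice of distance matters. Schießl, Ou, Faulwasser, Baumann, and Grüne [17] proved that linear-quadratic OCPs with arbitrary square integrable additive noise are strictly dissipative in mean square. They deduced turnpike properties in $L^2$, in probability, and in the Wasserstein metric. They also pointed out that their argument does not reach the total variation metric or the Kullback–Leibler divergence. The nonlinear theory in [16] defines distributional dissipativity for any metric and develops the Wasserstein and Lévy–Prokhorov cases. The continuous-time results in [2, 9, 20] likewise rest on moment and mean-square estimates. Gros and Zanon [7], who introduced dissipativity on spaces of measures, use the Kullback–Leibler divergence in a Gaussian linear-quadratic example.

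Total variation controls the probabilities of all events at once, and hence all bounded discontinuous performance criteria. We therefore ask: *for which noise distributions does the problem of [17] have the turnpike property in total variation?*

It is known that rounding errors can destroy the total variation convergence of a Markov chain [14]. Here the situation is more delicate. A near-optimal controller can displace the state by an arbitrary small measurable function, but only in the directions of $\operatorname{range}B$. The noise then smooths the distribution again, although it may itself be singular.

For controllable systems with invertible system matrix, Theorem 4.3 gives a necessary and sufficient condition. The only obstruction is a null set of the kind Besicovitch constructed for the Kakeya problem. To our knowledge, no such characterization was available. The main work is to turn the mere absence of such sets into an estimate that is uniform over all controls and all initial distributions. We then evaluate the criterion for several classes of noise. This last step uses established tools from harmonic analysis [3, 5, 13, 15, 23].

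Section 2 states the problem. Section 3 introduces Besicovitch sets and derives the consequences of their absence. Section 4 proves the characterization. Section 5 gives checkable conditions and treats the Kullback–Leibler divergence. Examples follow in Section 6 and open questions in Section 7.

**Notation.** The law of $X$ is $\varrho_X$, and $\mathcal P_2$ is the set of laws on $\mathbb R^n$ with finite second moment. We write $|S|$ for Lebesgue measure in the Euclidean space at hand; on $\{0\}$ this is the unit mass. The closed ball of radius $r$ about the origin is $\mathbb B_r$. For a subspace $L$, the map $p_L$ is the orthogonal projection onto $L^\perp$. The set of continuous, compactly supported $f:\mathbb R^n\to[-1,1]$ is $\mathcal C$, and
$$d_{TV}(\varrho,\varrho')=\sup_{S}|\varrho(S)-\varrho'(S)|=\tfrac12\sup_{f\in\mathcal C}\int f\,d(\varrho-\varrho').$$
The constant $C$ may change from line to line.

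## 2. Setting and preliminary results

### 2.1. Problem formulation

We consider the system
$$X(k+1)=AX(k)+BU(k)+EW(k)+z,\qquad X(0)=X_0, \tag{2.1}$$
in $\mathbb R^n$, where the $W(k)$ are i.i.d. and square integrable. The cost to be minimized is $J_N=\sum_{k=0}^{N-1}\ell(X(k),U(k))$, where
$$\ell(X,U)=\mathbb E\big[X^TQ_1X+U^TR_1U+s_1^TX+s_2^TU+s_0\big]+\operatorname{Tr}\big(Q_2\operatorname{Cov}X\big)+\operatorname{Tr}\big(R_2\operatorname{Cov}U\big)$$
with symmetric matrices $Q_1,Q_2,R_2\ge0$ and $R_1>0$.

A *solution* is a pair of square integrable processes satisfying (2.1) and adapted to some filtration $(\mathcal F_k)$. We require that $W(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Randomized controls are thus allowed. Our negative results use only controls adapted to
$$\mathcal G_k=\sigma(X_0,EW(0),\dots,EW(k-1)).$$
For these controls, induction gives $\mathcal G_k=\sigma(X(0),\dots,X(k))$, which is the filtration of [17].

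The following assumption holds throughout.

**Assumption 2.1.** The pair $(A,B)$ is controllable, $(A,Q_1^{1/2})$ is detectable, and $A$ is invertible.

We write
$$\nu=\varrho_{EW(0)},\qquad \mathcal B=\operatorname{range}B,\qquad l=\dim\mathcal B,\qquad H=\mathcal B^\perp .$$

### 2.2. The stationary pair

Put $Q=Q_1+Q_2$ and $R=R_1+R_2$. Let $P\ge0$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$. Set $K=-(R+B^TPB)^{-1}B^TPA$ and $A_K=A+BK$. Then
$$Q=P-A_K^TPA,\qquad RK=-B^TPA_K. \tag{2.2}$$
In particular $A=(I+BR^{-1}B^TP)A_K$, so $A_K$ is invertible.

Let $(\bar x,\bar u)$ minimize $\ell$ over the deterministic pairs with $x=Ax+Bu+E\,\mathbb E[W(0)]+z$. Define
$$\Phi(x)=Ax+B\big(K(x-\bar x)+\bar u\big)+z .$$
The optimal stationary pair of [17] is
$$X^s(k+1)=\Phi(X^s(k))+EW(k),\qquad U^s(k)=K(X^s(k)-\bar x)+\bar u,\qquad X^s(0)\sim\mu .$$
Here $\mu\in\mathcal P_2$ is the invariant law of this recursion, and its mean is $\bar x$. After enlarging the probability space we may assume that $X^s(0)$ is $\mathcal F_0$-measurable. We set $\ell^s=\ell(X^s(k),U^s(k))$ and, for any solution,
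$$e(k)=X(k)-X^s(k),\qquad D(k)=\mathbb E\|e(k)\|^2 .$$

The next lemma is the mean-square dissipation inequality of [17], summed over time. We include a short proof that covers our filtrations.

**Lemma 2.2.** *There are $c,C>0$ such that all solutions satisfy, for all $N$,*
$$c\sum_{k=0}^{N-1}D(k)\le J_N-N\ell^s+C\big(1+\mathbb E\|X_0\|^2\big).$$

*Proof.* Let $v=U-U^s$ and $\hat X=X^s-\bar x$. Expanding the cost gives
$$\begin{aligned}\ell(X,U)-\ell^s\ge{}&\mathbb E[e^TQ_1e+v^TR_1v]+2\,\mathbb E[\hat X^TQe+\hat X^TK^TRv]\\&+\mathbb E[(2Q_1\bar x+s_1)^Te+(2R_1\bar u+s_2)^Tv].\end{aligned}$$
The variable $e(k+1)=Ae(k)+Bv(k)$ is independent of $W(k)$. By the Lagrange condition at $(\bar x,\bar u)$, the last term equals $q^T\mathbb E[e(k)-e(k+1)]$ for a fixed vector $q$. By (2.2), the last two terms together equal $\theta(k)-\theta(k+1)$, where
$$\theta(k)=\mathbb E[(2P\hat X(k)+q)^Te(k)],\qquad |\theta(k)|\le C\sqrt{D(k)}.$$
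Detectability yields a matrix $S>0$ and $c>0$ such that
$$e^TQ_1e+v^TR_1v\ge c\|e\|^2+(Ae+Bv)^TS(Ae+Bv)-e^TSe$$
for all $e,v$; see [8, Lemmas 4.1 and 5.4]. Now sum over $k$. The claim follows because $\mathbb E[e(N)^TSe(N)]-\theta(N)$ is bounded from below. ∎

### 2.3. Distributional turnpike and dissipativity

**Definition 2.3.** Let $d$ be $d_{TV}$ or the Kullback–Leibler divergence $d_{KL}$. The OCP has the *turnpike property in $d$* if, for all $\varrho_0\in\mathcal P_2$ and $\delta,\varepsilon>0$, there is $N_0$ with the following property. For every $N$ and every solution with $X_0\sim\varrho_0$ and $J_N\le N\ell^s+\delta$,
$$\#\{k<N: d(\varrho_{X(k)},\mu)>\varepsilon\}\le N_0 .$$

As in [16, 17], this concerns all near-optimal solutions and not only the exact minimizer.

**Definition 2.4** (cf. [7, 16]). The OCP is *strictly dissipative in total variation* if there are $\Lambda:\mathcal P_2\to\mathbb R$, bounded from below, and $\alpha\in\mathcal K_\infty$ such that
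$$\ell(X,U)-\ell^s+\Lambda(\varrho_X)-\Lambda(\varrho_{AX+BU+z}*\nu)\ge\alpha\big(d_{TV}(\varrho_X,\mu)\big) \tag{2.3}$$
for all square integrable $(X,U)$. Here $\mathcal K_\infty$ is the set of increasing homeomorphisms of $[0,\infty)$.

## 3. Besicovitch sets and regularity of controlled states

The next state has the law $\nu$ translated by $AX+BU+z$. The controller chooses the $\mathcal B$-component of this translation and has no influence on its $H$-component. This motivates the following notion.

**Definition 3.1.** A Borel set $Z\subset\mathbb R^n$ with $|Z|=0$ is a *Besicovitch set of level* $\kappa\in(0,1]$ for $(\nu,\mathcal B)$ if
$$\{x\in H:\ \nu(Z-x-b)\ge\kappa\text{ for some }b\in\mathcal B\}$$
has positive measure in $H$. We call $(\nu,\mathcal B)$ *Besicovitch-free* if there is no Besicovitch set of any level.

The displayed set is analytic and hence Lebesgue measurable. To explain the name, let $\nu$ be carried by an arc of the parabola $(t,t^2)$ and let $\mathcal B$ be the vertical axis. The area-preserving map $(s,y)\mapsto(s,y-s^2)$ sends the arc translated by $(x,b)$ to a segment of slope $-2x$. So in this case we are asking for a null set that contains segments in a positive measure of directions.

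We draw the consequences of Definition 3.1 in several steps. The first makes the absence of Besicovitch sets uniform. It is in the spirit of Stein's maximal principle [19] and of the category constructions in [4, 11]. For open $O\subset\mathbb R^n$ put
$$G_{t,r}(O)=\{x\in H\cap\mathbb B_r:\ \nu(O-x-b)>t\text{ for some }b\in\mathcal B\}.$$

**Lemma 3.2.** *If $(\nu,\mathcal B)$ is Besicovitch-free, then for all $t,r>0$ we have $|G_{t,r}(O)|\to0$ as $|O|\to0$.*

*Proof.* Otherwise there are $t,r,c>0$ and open sets $O$ of arbitrarily small measure with $|G_{t,r}(O)|\ge c$. Fix a full lattice $\Gamma$ in $\mathcal B$ and let $S_j=H+\{b\in\mathcal B:\|b\|<j\}$. Each point has at most $C_j$ translates by $j^{-1}\Gamma$ in $S_j$. Hence $|(O+j^{-1}\Gamma)\cap S_j|\le C_j|O|$. We can therefore choose open sets $O_j$ such that
$$|G_{t,r}(O_j)|\ge c,\qquad |O_j'|\le2^{-j},\qquad\text{where } O_j'=(O_j+j^{-1}\Gamma)\cap S_j .$$
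The open sets $Z_i=\bigcup_{j\ge i}O_j'$ decrease to a null set $Z$.

Let $x$ belong to infinitely many of the sets $G_{t,r}(O_j)$. Such $x$ form a set of measure at least $c$. The set
$$\mathcal B_i=\{b\in\mathcal B:\nu(Z_i-x-b)>t/2\}$$
is open by Fatou's lemma. It is also dense. Indeed, let $b_0\in\mathcal B$ and take a large $j$ and $b_j$ with $\nu(O_j-x-b_j)>t$. Choose $b\in b_j+j^{-1}\Gamma$ with $\|b-b_0\|\le C/j$. Then
$$\nu(O_j'-x-b)>t-\nu\{w:\|w\|\ge j-\|b\|\}>t/2 .$$
By Baire's theorem some $b$ lies in every $\mathcal B_i$, and then $\nu(Z-x-b)\ge t/2$. So $Z$ is a Besicovitch set, a contradiction. ∎

We call a family of random vectors in a Euclidean space *regular* if it is tight and $\mathbb P(Y\in S)\to0$ as $|S|\to0$, uniformly over the family. A fixed surjective affine map preserves regularity, as one sees by restricting to a large ball. From now on $\Xi\sim\nu$ denotes a variable independent of all others.

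**Lemma 3.3.** *Let $(\nu,\mathcal B)$ be Besicovitch-free, let $L$ be a subspace, and let $\{Y\}$ be a tight family in $\mathbb R^n$. If $\{p_{L+\mathcal B}Y\}$ is regular, then so is $\{p_L(Y+\Xi)\}$.*

*Proof.* Tightness is clear. For $L=\{0\}$ the claim follows from Lemma 3.2, outer regularity, and
$$\mathbb P(Y+\Xi\in O)=\mathbb E\,\nu(O-Y)\le t+\mathbb P(\|Y\|>r)+\mathbb P\big(p_{\mathcal B}Y\in G_{t,r}(O)\big).$$

For general $L$, let $V$ be an independent standard Gaussian vector in $L$. We have the orthogonal decomposition $H=p_{\mathcal B}L\oplus(L+\mathcal B)^\perp$, and $p_{\mathcal B}V$ has a bounded density on the first summand. For a Borel set $S\subset H$, let $S'$ consist of those points of $(L+\mathcal B)^\perp$ over which the section of $S$ has measure greater than $|S|^{1/2}$. Then $|S'|\le|S|^{1/2}$, and conditioning on $Y$ gives
$$\mathbb P\big(p_{\mathcal B}(Y+V)\in S\big)\le C|S|^{1/2}+\mathbb P(p_{L+\mathcal B}Y\in S').$$
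So $\{p_{\mathcal B}(Y+V)\}$ is regular. By the first case $\{Y+V+\Xi\}$ is regular. Applying $p_L$, which annihilates $V$, finishes the proof. ∎

Controllability allows us to iterate this lemma, starting from an arbitrary initial distribution. The result is a qualitative discrete-time counterpart of Krylov's estimate for controlled diffusions [12].

**Lemma 3.4.** *Let $(\nu,\mathcal B)$ be Besicovitch-free and $M>0$. Consider all solutions and times $k$ with $\mathbb E\|X(i)\|^2\le M$ for $k\le i\le k+n$. Then the variables $X(k+n)$ form a regular family.*

*Proof.* Put $L_0=\{0\}$ and $L_j=A^{-1}\mathcal B+\dots+A^{-j}\mathcal B$. Then $AL_{j+1}=L_j+\mathcal B$, and $L_n=\mathbb R^n$ by controllability.

We show by downward induction on $j$ that the variables $p_{L_j}X(k+n-j)$ form a regular family. This is trivial for $j=n$. Assume it for $j+1$, and let $i=k+n-j-1$. The variables
$$Y=AX(i)+BU(i)+z=X(i+1)-EW(i)$$
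are tight, and each is independent of its $W(i)$. Moreover,
$$p_{L_j+\mathcal B}Y=p_{L_j+\mathcal B}\big(A\,p_{L_{j+1}}X(i)+z\big).$$
This is the image of $p_{L_{j+1}}X(i)$ under a fixed affine bijection. Lemma 3.3 with $L=L_j$ now gives the claim for $j$. ∎

Regular families can converge weakly without converging in total variation, because their densities may oscillate. The next lemma rules this out. The idea is that oscillations produced at many different scales could be superposed to produce concentration. For $f\in\mathcal C$ define
$$Tf(y)=\int f(y+w)\,\nu(dw),\qquad \Delta_\varepsilon f(y)=\max_{b\in\mathcal B,\ \|b\|\le\varepsilon}Tf(y+b)-Tf(y)\in[0,2].$$
The function $Tf$ is uniformly continuous, $T$ is a contraction on $L^2(\mathbb R^n)$, and $\Delta_\varepsilon$ is sublinear.

**Lemma 3.5.** *If $(\nu,\mathcal B)$ is Besicovitch-free, then for every $r>0$*
$$\lim_{\varepsilon\to0}\ \sup_{f\in\mathcal C}\int_{\mathbb B_r}\Delta_\varepsilon f(y)\,dy=0 .$$

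*Proof.* Suppose that $\varepsilon_j\to0$, $f_j\in\mathcal C$, and $\int_{\mathbb B_r}\Delta_{\varepsilon_j}f_j\ge4c>0$.

*Step 1: a weakly null sequence.* Since $\nu$ is tight, multiplying the $f_j$ by one sufficiently wide cutoff function lowers these integrals by at most $c$. So we may assume that the $f_j$ are supported in a fixed ball and that the integrals are at least $3c$. Passing to a subsequence, $f_j$ converges weakly in $L^2$ to some $f$.

Mollification gives $\tilde f_i\in\mathcal C$, supported in a fixed ball, with $\tilde f_i\to f$ in $L^2$. For each $i$ we have $\Delta_\varepsilon\tilde f_i\to0$ uniformly as $\varepsilon\to0$. After thinning out the sequence $(f_j,\varepsilon_j)$ we may thus assume $\int_{\mathbb B_r}\Delta_{\varepsilon_j}\tilde f_j\le c$. The functions $g_j=(f_j-\tilde f_j)/2\in\mathcal C$ then satisfy
$$\|g_j\|_{L^2}\le C,\qquad g_j\rightharpoonup0\ \text{ in }L^2,\qquad\int_{\mathbb B_r}\Delta_{\varepsilon_j}g_j\ge c .$$

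Let $a_j=Tg_j+\Delta_{\varepsilon_j}g_j$. Along a subsequence, $a_j$ has a weak-$*$ limit $a$ in $L^\infty$. Since $Tg_j\to0$ in the same sense, we have $a\ge0$ and $\int_{\mathbb B_r}a\ge c$. Put $\kappa=c/(3|\mathbb B_{r+2}|)$.

*Step 2: one scale.* Let $Y$ have a density and satisfy $\|Y\|\le2$. Then $\int_{\mathbb B_{r+2}}\mathbb E\,a(Y+h)\,dh\ge c$, so some $h$ satisfies $\mathbb E\,a(Y+h)\ge3\kappa$. As $Y$ has a density, $\mathbb E\,a_j(Y+h)>2\kappa$ for all large $j$.

Now approximate the maximum defining $a_j$ by a maximum over a finite net. For each large $j$ this gives a random vector $\beta\in\mathcal B$ with finitely many values such that
$$\|\beta\|\le\varepsilon_j,\qquad \mathbb E\,Tg_j(Y+\beta+h)\ge2\kappa .$$
Because $\beta$ takes finitely many values, $Y+\beta$ again has a density.

*Step 3: many scales.* Fix $m\in\mathbb N$ and let $Y_0$ be uniform on $\mathbb B_1$. Applying Step 2 repeatedly, we obtain for $i=1,\dots,m$
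$$Y_i=Y_{i-1}+\beta_i,\qquad\varphi_i=g_{j_i}(\cdot+h_i),\qquad\mathbb E\,T\varphi_i(Y_i)\ge2\kappa .$$
At stage $i$ we first choose $h_i$. We then take $j_i$ so large that:

- $\varepsilon_{j_i}\le1/m$, which keeps $\|Y_i\|\le2$;
- $|\langle\varphi_i,\varphi_{i'}\rangle_{L^2}|\le1/m$ for all $i'<i$;
- each $T\varphi_{i'}$ with $i'<i$ varies by at most $\kappa/m$ over distances up to $\varepsilon_{j_i}$.

By the last property, $\mathbb E\,T\varphi_i(Y_m)\ge\kappa$ for every $i$. Hence $F=m^{-1}\sum_i\varphi_i$ satisfies
$$F\le1,\qquad\|F\|_{L^2}^2\le C/m,\qquad\mathbb E\,F(Y_m+\Xi)\ge\kappa .$$
For the open set $O_m=\{F>\kappa/2\}$ we get
$$|O_m|\le \frac{4C}{\kappa^2m},\qquad \mathbb P(Y_m+\Xi\in O_m)\ge\frac\kappa2 .$$
On the other hand, $\|Y_m\|\le2$ and $p_{\mathcal B}Y_m=p_{\mathcal B}Y_0$ for every $m$. Letting $m\to\infty$ contradicts Lemma 3.3 with $L=\{0\}$. ∎

## 4. Dissipativity and turnpike in total variation

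We can now bound the total variation distance by the mean-square distance over a window of fixed length. No optimality is required.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $(\nu,\mathcal B)$ be Besicovitch-free. Then there is $\alpha_0\in\mathcal K_\infty$ such that every solution satisfies*
$$\alpha_0\big(d_{TV}(\varrho_{X(k)},\mu)\big)\le\sum_{i=k-2n}^{k}D(i)\qquad\text{for all }k\ge2n. \tag{4.1}$$

*Proof.* Denote the sum by $\eta$. We first show that $d_{TV}(\varrho_{X(k)},\mu)\to0$ as $\eta\to0$. All limits below are uniform over solutions and times.

Let $\eta\le1$ and $k-n\le i<k$. By Lemma 3.4 the variables $X(i)$ form a regular family. Since $A_K$ is invertible, so do the variables $\Phi(X(i))$. We have
$$X(i+1)=\Phi(X(i))+\beta(i)+EW(i),\qquad\beta(i)=e(i+1)-A_Ke(i). \tag{4.2}$$
Here $\beta(i)=B(U(i)-K(X(i)-\bar x)-\bar u)$ is $\mathcal F_i$-measurable, lies in $\mathcal B$, and satisfies $\mathbb E\|\beta(i)\|^2\le C\eta$.

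Let $\Pi$ be the transition kernel of $X^s$. For $f\in\mathcal C$ and $\varepsilon,t,r>0$,
$$\begin{aligned}\int f\,d(\varrho_{X(i+1)}-\varrho_{X(i)}\Pi)&=\mathbb E\big[Tf(\Phi(X(i))+\beta(i))-Tf(\Phi(X(i)))\big]\\&\le t+2\,\mathbb P(\|\Phi(X(i))\|>r)+2\,\mathbb P(\Phi(X(i))\in S)+C\eta/\varepsilon^2,\end{aligned}$$
where $S=\{y\in\mathbb B_r:\Delta_\varepsilon f(y)>t\}$. By Lemma 3.5, $|S|\to0$ as $\varepsilon\to0$, uniformly in $f$. Choosing $t,r,\varepsilon,\eta$ in this order shows that $d_{TV}(\varrho_{X(i+1)},\varrho_{X(i)}\Pi)\to0$. Markov kernels do not increase $d_{TV}$, so
$$d_{TV}(\varrho_{X(k)},\varrho_{X(k-n)}\Pi^n)\to0 .$$

The law $\Pi^n(x,\cdot)$ is the translate of $\Pi^n(0,\cdot)$ by $A_K^nx$. The latter has a density by Lemma 3.4. Translation is continuous in $L^1$, so $\omega(x)=d_{TV}(\Pi^n(x,\cdot),\Pi^n(0,\cdot))$ is bounded, continuous, and zero at the origin. Since $\mu\Pi^n=\mu$,
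$$d_{TV}(\varrho_{X(k-n)}\Pi^n,\mu)\le\mathbb E\,\omega(e(k-n))\to0 .$$
This proves the uniform convergence.

Finally, let $\eta_0(t)$ be the infimum of $\eta$ over all solutions and $k\ge2n$ with $d_{TV}(\varrho_{X(k)},\mu)\ge t$, where $\inf\emptyset=\infty$. This function is nondecreasing, and it is positive for $t>0$. Since $d_{TV}\le1$, the function $\alpha_0(t)=\int_0^t\min\{1,\eta_0(s)\}\,ds$ has the required properties. ∎

If a Besicovitch set exists, the failure of the turnpike property is generic.

**Theorem 4.2.** *Let Assumption 2.1 hold and suppose that there is a Besicovitch set of level $\kappa$. Fix a square integrable $X_0$, a horizon $N>n$, a number $\kappa'<\kappa$, and any probability measure $\varrho$ on $\mathbb R^n$. Then the $(\mathcal G_k)$-adapted controls for which*
$$d_{TV}(\varrho_{X(k)},\varrho)>\kappa'\qquad\text{for all }n<k\le N$$
*form an $L^2$-open and dense set. Moreover, for each such $k$ there is a control for which $X(k)$ has no density.*

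*Proof.* It suffices to treat one $k$. The state $X(k)$ depends continuously on the control in $L^2$, and $d_{TV}(\cdot,\varrho)$ is weakly lower semicontinuous. This gives openness.

Let $Z$ be the Besicovitch set. Take countable dense subgroups $\Gamma_H\subset H$ and $\Gamma_{\mathcal B}\subset\mathcal B$, and put $Z_0=Z+\Gamma_H+\Gamma_{\mathcal B}$. This is a null set, so by Fubini's theorem almost every translate of it is $\varrho$-null. Translating $Z$, we may assume $\varrho(Z_0)=0$.

By the Jankov–von Neumann selection theorem [10, Theorem 18.1], there are a Borel set $G\subset H$ of positive measure and a Borel map $b_0:G\to\mathcal B$ with $\nu(Z-x-b_0(x))\ge\kappa$. The set $H_0=G+\Gamma_H$ has full measure in $H$.

Let $\varepsilon>0$ and let $y$ satisfy $p_{\mathcal B}y\in H_0$. In fixed enumerations, take the first $\gamma\in\Gamma_H$ with $x=p_{\mathcal B}y-\gamma\in G$. Then take the first $\gamma'\in\Gamma_{\mathcal B}$ for which
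$$b(y)=b_0(x)+\gamma'-(y-p_{\mathcal B}y)\in\mathcal B$$
has norm at most $\varepsilon$. The map $b$ is Borel. Since $y+b(y)=x+b_0(x)+\gamma+\gamma'$, we have
$$\nu(Z_0-y-b(y))\ge\kappa. \tag{4.3}$$

Now take any control and put $Y=AX(k-1)+BU(k-1)+z$. By controllability, we can shift $X(k-1)$ by any vector $h$ by adding deterministic vectors of size $O(\|h\|)$ to $U(k-1-n),\dots,U(k-2)$. This replaces $Y$ by $Y+Ah$. By Fubini's theorem, for almost every $h$ we have $p_{\mathcal B}(Y+Ah)\in H_0$ almost surely.

Choose such an $h$ with $\|h\|\le\varepsilon$, and add $B^\dagger b(Y+Ah)$ to $U(k-1)$, where $B^\dagger$ is the pseudoinverse. The new control is adapted and differs from the old one by at most $C\varepsilon$. By (4.3), its state satisfies $\mathbb P(X(k)\in Z_0)\ge\kappa$. Both claims follow from $\varrho(Z_0)=|Z_0|=0$. ∎

The two theorems combine to our main result.

**Theorem 4.3.** *Under Assumption 2.1, the following statements are equivalent.*

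1. *The OCP is strictly dissipative in total variation.*
2. *The OCP has the turnpike property in total variation.*
3. *For every solution and every $k\ge n$, the state $X(k)$ has a density.*
4. *The pair $(\nu,\mathcal B)$ is Besicovitch-free.*

*In this case one can take $N_0=(\delta+C(1+\mathbb E\|X_0\|^2))/\alpha(\varepsilon)$ in Definition 2.3, for some $C>0$ and $\alpha\in\mathcal K_\infty$.*

*Proof.* The equivalence (3)⇔(4) follows from Lemma 3.4 and Theorem 4.2.

(4)⇒(1). Let $\alpha=c\,\alpha_0/(2n+1)$ with $c$ from Lemma 2.2. We use the available storage of Willems [22],
$$\Lambda(\varrho)=\sup\sum_{k=0}^{N-1}\Big(\alpha\big(d_{TV}(\varrho_{X(k)},\mu)\big)-\ell(X(k),U(k))+\ell^s\Big).$$
The supremum is over all $N\ge0$ and all solutions with $X_0\sim\varrho$. By (4.1) and Lemma 2.2,
$$0\le\Lambda(\varrho)\le2n\,\alpha(1)+C\Big(1+\int\|x\|^2\,\varrho(dx)\Big). \tag{4.4}$$

Let $(X,U)$ be given, and let $(X',U')$ be any solution with $X'(0)\sim\varrho_{AX+BU+z}*\nu$. Construct a solution that starts with $(X,U)$. At time $k+1$ it draws its control from the conditional law of $U'(k)$ given $X'(k)$, evaluated at its current state. By induction, its state and control at time $k+1$ have the law of $(X'(k),U'(k))$. Insert this solution into the definition of $\Lambda(\varrho_X)$ and take the supremum over $(X',U')$ and the horizon. This gives (2.3).

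(1)⇒(2). Summing (2.3) along a solution with $J_N\le N\ell^s+\delta$ gives
$$\sum_{k=0}^{N-1}\alpha\big(d_{TV}(\varrho_{X(k)},\mu)\big)\le\delta+\Lambda(\varrho_{X_0})-\inf\Lambda .$$
This implies (2). Together with (4.4) it also gives the stated $N_0$.

(2)⇒(4). Suppose there is a Besicovitch set of level $\kappa$, and take $X_0=X^s(0)$. The control $U^s$ has cost $N\ell^s$, and $J_N$ is continuous in $L^2$. For all $\delta>0$ and $N>n$, Theorem 4.2 therefore gives a control with $J_N\le N\ell^s+\delta$ and $d_{TV}(\varrho_{X(k)},\mu)>\kappa/2$ for all $n<k<N$. This contradicts (2). ∎

**Remark 4.4.** Condition (4) depends only on $\nu$ and $\operatorname{range}B$. Within Assumption 2.1, changing $A$ or the cost can thus neither create nor destroy the turnpike property in total variation. As $\varrho$ is arbitrary in Theorem 4.2, replacing $\mu$ by another reference law does not help either.

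## 5. Conditions on the noise

We first treat noise with a density and then compare the dimension of the noise with $l=\operatorname{rank}B$. The proof of part (b) is the standard Sobolev embedding argument for maximal functions; see [13] for background and [5] for maximal averages over translated spheres.

**Theorem 5.1.** *Let Assumption 2.1 hold.*

(a) *Suppose that $\nu$ has a density on a translate of a subspace $\mathcal E$. Then the statements of Theorem 4.3 hold if and only if $\mathcal B\subset\mathcal E$. If $W(0)$ has a density, this applies with $\mathcal E=\operatorname{range}E$.*

(b) *They hold if $|\hat\nu(\xi)|\le C(1+\|B^T\xi\|)^{-s/2}$ for some $s>l$.*

(c) *If $\nu(S)>0$ for a Borel set $S$ of Hausdorff measure $\mathcal H^l(S)=0$, then there is a Besicovitch set of level $\nu(S)$.*

*Proof.* (a) Let the translate be $w_0+\mathcal E$. Suppose $\mathcal B\subset\mathcal E$ and $|Z|=0$. Consider the points $y$ for which $Z$ has positive measure in $y+w_0+\mathcal E$. They form a null set that is invariant under translation by $\mathcal B$. Its trace on $H$ is therefore null in $H$, so $Z$ is not a Besicovitch set.

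If $\mathcal B\not\subset\mathcal E$, choose a linear hyperplane $\mathcal E'\supset\mathcal E$ that does not contain $\mathcal B$. For every $x\in H$ there is $b\in\mathcal B$ with $x+b\in\mathcal E'$. So $w_0+\mathcal E'$ is a Besicovitch set of level one.

(b) Let $f\in\mathcal C$ be smooth. The Sobolev embedding on $\mathcal B$ and Plancherel's theorem give
$$\int_H\sup_{b\in\mathcal B}|Tf(x+b)|^2\,dx\le C\int(1+\|B^T\xi\|)^s\,|\hat\nu(\xi)|^2|\hat f(\xi)|^2\,d\xi\le C\|f\|_{L^2}^2 .$$
Let $f\ge0$ increase to the indicator of an open set $O$. We obtain $\int_H\sup_b\nu(O-x-b)^2\,dx\le C|O|$. Every null set lies in open sets of arbitrarily small measure, so there is no Besicovitch set.

(c) The orthogonal projection of $S$ onto $\mathcal B$ lies in a Borel null set $S'\subset\mathcal B$. Take $Z=S'+H$ and $b=0$. ∎

Next we consider noise on a manifold of the critical dimension $l$. The proof adapts the digit construction of Sawyer [15], which Wisewell [23] extended to families of surfaces.

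**Theorem 5.2.** *Let $\nu$ be carried by an $l$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^n$. If $\kappa=\nu\{w\in\mathcal M:T_w\mathcal M\ne\mathcal B\}>0$, then there is a Besicovitch set of level $\kappa$.*

*Proof.* Necessarily $d=n-l\ge1$. By Fubini's theorem on the Grassmannian, $\mathcal B$ has a complement that is also complementary to $T_w\mathcal M$ for $\nu$-almost every $w$. Definition 3.1 is unchanged if $H$ is replaced by this complement.

In the resulting coordinates, $\mathbb R^n=\mathbb R^l\times\mathbb R^d$ and $\mathcal B=\mathbb R^l\times\{0\}$. A set of $\nu$-measure $\kappa$ is covered by countably many graphs $\{(t,g(t)):t\in O\}$. Here $O$ is open, $g$ is $C^1$, and $Dg(t)\neq0$ on $O$.

Expand $y\in[0,1)^d$ as $y=\sum_{j\ge2}y_j/j!$ with digits $y_j\in\{0,\dots,j-1\}^d$, using terminating expansions where possible. Choose matrices $\Theta_j\in\mathbb R^{l\times d}$ with $\|\Theta_j\|\le\sqrt j$ such that every matrix is a limit point of $(\Theta_j)$. Define
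$$\psi(y)=\sum_{j\ge2}\Theta_jy_j/j! .$$
Let $\mathcal Q_j(y)$ be the cube of side $\sigma_j=1/(j-1)!$ whose points share the digits $y_2,\dots,y_{j-1}$. Estimating the tails of both series gives
$$\psi(y')-\psi(y)=\Theta_j(y'-y)+O(\sigma_j/\sqrt j),\qquad y'\in\mathcal Q_j(y). \tag{5.1}$$

We claim that, for each of the graphs, the analytic set
$$Z_g=\{(t+\psi(y),\,g(t)+y):t\in O,\ y\in[0,1)^d\}$$
is null. Its section over $s\in\mathbb R^l$ is $F(\Omega_s)$, where
$$\Omega_s=\{y:s-\psi(y)\in O\},\qquad F(y)=y+g(s-\psi(y)).$$
Fix $y\in\Omega_s$. Since $Dg\ne0$, there is $\Theta$ for which $M=I-Dg(s-\psi(y))\,\Theta$ is singular. Take a subsequence with $\Theta_j\to\Theta$. By (5.1), eventually $\mathcal Q_j(y)\subset\Omega_s$, and uniformly on this cube
$$F(y')-F(y)=M(y'-y)+o(\sigma_j).$$
So $F(\mathcal Q_j(y))$ has diameter $O(\sigma_j)$ and lies within $o(\sigma_j)$ of a hyperplane. Its measure is $o(|\mathcal Q_j(y)|)$.

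For any $\varepsilon>0$, the set $\Omega_s$ is thus covered by digit cubes $\mathcal Q\subset\Omega_s$ with $|F(\mathcal Q)|\le\varepsilon|\mathcal Q|$. The maximal such cubes are disjoint, so $|F(\Omega_s)|\le\varepsilon$. Fubini's theorem proves the claim.

A Borel null set $Z$ containing all the $Z_g$ satisfies $\nu(Z-(\psi(y),y))\ge\kappa$ for every $y\in[0,1)^d$. ∎

**Corollary 5.3.** *Let Assumption 2.1 hold, let $n\ge2$, and let $\nu$ be uniform on the unit sphere. Then the turnpike property in total variation holds if and only if $\operatorname{rank}B\le n-2$. Otherwise Theorem 4.2 applies with $\kappa=1$.*

*Proof.* The classical estimate $|\hat\nu(\xi)|\le C(1+\|\xi\|)^{-(n-1)/2}$ holds; see [13]. So Theorem 5.1(b) applies if $l\le n-2$. For $l=n-1$ use Theorem 5.2, and for $l=n$ use Theorem 5.1(c). ∎

We close this section with the Kullback–Leibler divergence. The sufficiency part is a coupling by change of measure, as used for Harnack inequalities in [1, 21].

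**Theorem 5.4.** *Let Assumption 2.1 hold. The turnpike property in $d_{KL}$ requires $(\nu,\mathcal B)$ to be Besicovitch-free. It holds if*
$$d_{KL}(\nu(\cdot-b),\nu)\le C\|b\|^2\qquad\text{for all }b\in\mathcal B. \tag{5.2}$$
*For Gaussian noise it holds if and only if $\mathcal B\subset\operatorname{range}\operatorname{Cov}(EW(0))$.*

*Proof.* Necessity follows from Pinsker's inequality and Theorem 4.3.

Assume (5.2) and fix $k$. Since $(A_K,B)$ is controllable, there are $\gamma(k),\dots,\gamma(k+n-1)\in\mathcal B$, depending linearly on $e(k)$, with
$$\sum_{i=k}^{k+n-1}A_K^{k+n-1-i}\gamma(i)=A_K^ne(k).$$
By (4.2), $X(k+n)$ results from running the recursion for $X^s$ from $X^s(k)$ with the noise $\Xi(i)=EW(i)+\beta(i)+\gamma(i)$. Given $\mathcal F_i$, the law of $\Xi(i)$ is $\nu$ translated by $\beta(i)+\gamma(i)\in\mathcal B$.

Compare the law of $(X^s(k),\Xi(k),\dots,\Xi(k+n-1))$ with $\mu\otimes\nu^{\otimes n}$. The data processing inequality, the chain rule, and convexity of $d_{KL}$ yield
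$$d_{KL}(\varrho_{X(k+n)},\mu)\le C\sum_{i=k}^{k+n-1}\mathbb E\|\beta(i)+\gamma(i)\|^2\le C\sum_{i=k}^{k+n}D(i).$$
Lemma 2.2 now gives the turnpike property.

A Gaussian $\nu$ has a density on a translate of the range of its covariance. It satisfies the bound in (5.2) for $b$ in this range. The last claim therefore follows from Theorem 5.1(a). ∎

## 6. Examples

**Example 6.1.** The plant simulated in [17] has
$$A=\begin{pmatrix}1.12&0\\0.26&0.88\end{pmatrix},\qquad B=\begin{pmatrix}0.05\\-0.05\end{pmatrix},\qquad E=I,\qquad Q_1>0,$$
and satisfies Assumption 2.1. Theorem 5.1(a) applies to nondegenerate Gaussian noise and to noise with independent gamma components. So the state densities of all near-optimal solutions are $L^1$-close to the stationary density, except at boundedly many times. This explains the almost constant densities seen in the simulations of [17], which Wasserstein closeness alone does not imply.

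**Example 6.2.** Keep this plant and let the noise be uniform on the unit circle. Then $|\hat\mu(\xi)|=\prod_{j\ge0}|\hat\nu((A_K^T)^j\xi)|$, and every factor is $O(\|\xi\|^{-1/2})$. Hence $\mu$ has a $C^\infty$ density. Nevertheless, by Corollary 5.3 there are controls with cost arbitrarily close to the optimum for which $d_{TV}(\varrho_{X(k)},\mu)>0.99$ at all times $3\le k\le N$. Smoothness of the stationary law is thus not sufficient. In contrast, every single-input problem in $\mathbb R^3$ that satisfies Assumption 2.1 and has spherical noise does have the turnpike property in total variation.

**Example 6.3.** The dimension of the noise alone does not decide the question. Let $n=3$ and $l=1$. If $\nu$ is uniform on the cylinder $S^1\times[0,1]$ and $\mathcal B$ is the first axis, then a Besicovitch set exists. It is the product of one for the circle with $\mathbb R$.

Now let $\nu$ be the law of $(V,\|V\|)$, where $V$ has a density in $\mathbb R^2$, and let $\mathcal B$ be the axis of this cone. Bourgain's circular maximal theorem [3] has the following consequence: given a planar null set, for almost every $x$ all circles centered at $x$ meet it in length zero.

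Apply this to the horizontal sections $Z_s$ of a null set $Z\subset\mathbb R^3$. By Fubini's theorem, almost every $x\in\mathbb R^2$ has the property that, for almost every $s$, all circles centered at $x$ meet $Z_s$ in length zero. For such $x$, polar coordinates give $\nu(Z-(x,b))=0$ for every $b\in\mathbb R$. So this pair is Besicovitch-free.

**Example 6.4.** Under Assumption 2.1, noise uniform on a cube in $\mathbb R^n$ gives the turnpike property in $d_{TV}$, by Theorem 5.1(a). It does not give it in $d_{KL}$. Indeed, start from $X^s(0)$ and perturb $U^s$ by arbitrarily small deterministic vectors so that $e(k)\ne0$ for $1\le k<N$. Then $\varrho_{X(k)}$ is a nontrivial translate of the compactly supported law $\mu$, and its divergence from $\mu$ is infinite.

## 7. Conclusion and outlook

For controllable and detectable stochastic linear-quadratic problems with invertible system matrix, we have characterized strict dissipativity and the turnpike property in total variation. Both hold exactly when the noise and the input directions admit no Besicovitch set. In that case the mean-square estimate of [17] upgrades to total variation, with a time-invariant storage function on probability measures. Otherwise the upgrade fails for generic controls.

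Our proofs use both controllability and the invertibility of $A$. We do not know the correct criterion for singular $A$ or for merely stabilizable systems. The function $\alpha$ comes from an indirect argument, and explicit rates would be useful for stochastic predictive control [18]. For the Kullback–Leibler divergence with general non-Gaussian noise, a gap remains between the necessary and the sufficient condition of Theorem 5.4.
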